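\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{exmp}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\Fl}{\mathcal{F}_l}
\newcommand{\Fu}{\mathcal{F}_u}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\hE}{\hat{E}}
\newcommand{\eps}{\varepsilon}

\title{Exact Error Budgets for Abstracted Model Reduction:\\
\LARGE A Necessary and Sufficient Condition for Stable Linear Interconnections}
\author{Claude}
\date{Autonomous unpublished manuscript}

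\begin{document}
\maketitle

\begin{abstract}
Abstracted model reduction simplifies a subsystem while it is connected to a low-order substitute for its environment. Poort et al.\ gave a sufficient condition under which weighted bounds on the abstraction and reduction errors, called budgets, guarantee stability and accuracy of the interconnection. This paper determines exactly which budgets do so. We consider stable linear time-invariant interconnections with nonzero coupling to the external channels and with bistable weights, and prove a necessary and sufficient condition. For rational state-space data, the condition can be decided for all frequencies at once, in time polynomial in the model orders, the number of channels and the bit size. At each frequency, a linear matrix inequality in five scalars recovers at least a quarter of the largest reduction budget. It recovers all of it for reciprocal systems with matching weights, such as collocated structures with scalar weights. We also show that the optimal choice of diagonal weights under the exact condition is a convex problem in logarithmic variables. Examples show that the earlier condition can lose an unbounded factor, and that a factor arbitrarily close to two can remain even with frequency-dependent scalings.
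\end{abstract}

\begin{IEEEkeywords}
Model Reduction, Interconnected Systems, Error Budgets, Structured Singular Value, Reciprocity
\end{IEEEkeywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

Models of machines, circuits and power grids are usually assembled from component models, and it is convenient to simplify them one component at a time. Which dynamics of a component matter, however, depends on what the component is attached to. Structure-preserving methods account for this by working with the assembled model \cite{Sandberg,Vandendorpe}, which can be too large to process.

Poort, Janssen, Besselink, Fey and van de Wouw \cite{Poort} proposed \emph{abstracted model reduction} as a compromise. The environment of the component is replaced by a coarse model, the component is reduced in closed loop with that model, and the true environment is then restored. This introduces an abstraction error and a reduction error. Their main guarantee \cite[Theorem~2]{Poort} is a scaled matrix inequality under which given budgets for these two errors ensure a stable and sufficiently accurate result. It builds on the robust performance analysis of modular reduction in \cite{Janssen24,Janssen23}. Later work treats several subsystems \cite{Poort25} and applies modular reduction to power systems \cite{Zhang}, again with sufficient conditions.

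A sufficient condition leaves open whether a rejected budget is really too large. In principle, the structured singular value $\mu$ answers this question \cite{Packard}, and the proof in \cite{Poort} passes through $\mu$ before replacing it by a scaling upper bound. The structure at hand has one twice-repeated full block and two further full blocks, which is outside the classical cases where that bound is tight \cite{Packard}. Computing complex $\mu$ is NP-hard in general \cite{Toker}. For repeated full blocks there are upper and lower bounds \cite{Mushtaq22}, and an exact formula for matrices of rank one \cite{Mushtaq24}. Without repetition, tightness is also known for real matrices with up to five full blocks \cite{Troeng} and for reciprocal matrices \cite{Yamamoto}. None of these results evaluates the condition needed here.

Our first contribution is an exact condition on the budgets, for stable linear interconnections with nonzero external coupling and bistable weights (Theorem~\ref{thm:main}). We factor the coupled error and obtain an explicit index $\Phi$ such that the guarantee holds if and only if $\Phi\le1$. Necessity persists when every model and every intermediate loop is required to be stable.

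Our second contribution is that the exact condition can be evaluated. For rational data, it is decidable in polynomial time, with no frequency grid and no restriction on ranks or on the number of channels (Theorem~\ref{thm:poly}). This rests on the algorithm of Grigoriev and Pasechnik \cite{Grigoriev}, which extends work of Barvinok \cite{Barvinok}; see \cite{Bienstock} for a related application in optimization. For numerical use, we give a linear matrix inequality (LMI) at each frequency. It is lossless for reciprocal systems with matching weights, and otherwise loses at most a factor four in the reduction budget (Theorem~\ref{thm:lmi}).

Finally, we show that allocating diagonal weights under the exact condition is a convex problem in logarithmic variables (Theorem~\ref{thm:convex}). The corresponding problems in \cite{Poort} use the sufficient condition and are solved by alternating iterations.

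Section~\ref{sec:prob} states the problem, and Section~\ref{sec:exact} derives the exact condition. Section~\ref{sec:eval} treats its evaluation and Section~\ref{sec:spec} the choice of specifications. Section~\ref{sec:ex} compares the condition with that of \cite{Poort}, and Section~\ref{sec:con} concludes.

\emph{Notation:} We write $X^\top$, $\bar X$ and $X^H$ for the transpose, the conjugate and the conjugate transpose of $X$. The norm $\|\cdot\|$ is the Euclidean norm or the norm it induces. A matrix is a contraction if $\|X\|\le1$ and a strict contraction if $\|X\|<1$. The space of stable, proper, real rational matrices is $\RH$, with norm $\|\cdot\|_\infty$. A square transfer matrix is \emph{biproper} if it and its inverse are proper, and \emph{bistable} if both lie in $\RH$. The closed right half-plane together with $\infty$ is denoted by $\mathbb{H}$, and the closed unit ball of $\C^2$ by $\mathbb{B}$.

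%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem setting}\label{sec:prob}

\subsection{System and environment}
We use the setting of \cite{Poort}. A $p\times m$ system $\Sigma$ is connected to an environment $E$, whose block $E_{22}$ has size $m\times p$, through the linear fractional transformation (LFT)
\begin{equation}
 \Fl(E,\Sigma)=E_{11}+E_{12}ME_{21},\qquad M\coloneqq\Sigma(I-E_{22}\Sigma)^{-1}.
\end{equation}
The loop is well-posed if $I-E_{22}\Sigma$ is biproper. For stable $E$, a well-posed loop is internally stable if and only if $M\in\RH$ \cite[Chapter~5]{Zhou}. Errors are measured with square weights $V_E,W_E,V_F,W_F,V_C,W_C$.

\begin{ass}\label{ass}
The models $\Sigma$ and $E$ belong to $\RH$, their loop is well-posed and internally stable, and the six weights are bistable. Neither $E_{12}$ nor $E_{21}$ is identically zero.
\end{ass}

This assumption is in force throughout. Its last sentence is the only addition to the hypotheses of \cite[Theorem~2]{Poort}. It excludes the case in which $\Sigma$ has no effect on the external behaviour, and it is not used for sufficiency.

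\subsection{Abstraction and reduction errors}
A \emph{candidate} is a pair $(\hE,\hS)$ of proper real rational models for which $\Fl(\hE,\Sigma)$ and $\Fl(\hE,\hS)$ are well-posed. Its abstraction and reduction errors, and their normalized versions $\Delta_E$ and $\Delta_F$, are defined by
\begin{equation}\label{eq:errors}
\begin{aligned}
 A&\coloneqq\hE_{22}-E_{22}=W_E\Delta_EV_E,\\
 B&\coloneqq\hS(I-\hE_{22}\hS)^{-1}-\Sigma(I-\hE_{22}\Sigma)^{-1}=W_F\Delta_FV_F.
\end{aligned}
\end{equation}
In \cite{Poort}, $A$ and $B$ are called $\Lambda_{E,22}$ and $\tilde\Lambda_F$. The error of interest is
\begin{equation}
 \Lambda_C\coloneqq\Fl(E,\hS)-\Fl(E,\Sigma).
\end{equation}

\subsection{Problem statement}
\begin{defn}\label{def:safe}
The budgets given by the weights are \emph{safe} if, for every candidate with $\Delta_E,\Delta_F\in\RH$, $\|\Delta_E\|_\infty\le1$ and $\|\Delta_F\|_\infty<1$, the loop $\Fl(E,\hS)$ is well-posed and internally stable, and $\|V_C\Lambda_CW_C\|_\infty<1$.
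\end{defn}

We seek to characterize the safe budgets and to recognize them efficiently. In \cite{Poort}, the bound on $\Delta_F$ is not strict. This affects only the boundary case, see Remark~\ref{rem:scope}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Error analysis and an exact relation of bounds}\label{sec:exact}

We first express $\Lambda_C$ in terms of $A$ and $B$. We then analyse this expression at a single frequency, and lift the result to stable transfer matrices.

\subsection{Factorization of the coupled error}
\begin{lem}\label{lem:factor}
For a candidate, put $G\coloneqq A-AMA$. The loop $\Fl(E,\hS)$ is well-posed if and only if $I+GB$ is biproper. In that case, $\hat M\coloneqq\hS(I-E_{22}\hS)^{-1}$ satisfies
\begin{equation}\label{eq:factor}
 \hat M-M=(I-MA)\,B(I+GB)^{-1}\,(I-AM).
\end{equation}
\end{lem}
\begin{proof}
Since $I-\hE_{22}\Sigma=(I-AM)(I-E_{22}\Sigma)$, the matrix $I-AM$ is biproper, and
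\[
 M_a\coloneqq\Sigma(I-\hE_{22}\Sigma)^{-1}=M(I-AM)^{-1}.
\]
Using $\hS(I-\hE_{22}\hS)^{-1}=M_a+B$ and $I+AM_a=(I-AM)^{-1}$, we get
\[
 I-E_{22}\hS=\big(I+A(M_a+B)\big)(I-\hE_{22}\hS)
 =(I-AM)^{-1}(I+GB)(I-\hE_{22}\hS).
\]
This proves the first claim and gives $\hat M=(M_a+B)(I+GB)^{-1}(I-AM)$. Because $M_aG=MA$, we also have
\[
 M=M_a(I-AM)=(M_a+MAB)(I+GB)^{-1}(I-AM).
\]
Subtraction gives \eqref{eq:factor}.
\end{proof}

With $A=W_E\Delta_EV_E$, define
\begin{equation}\label{eq:T}
 T_0\coloneqq V_F(A-AMA)W_F,\quad
 T_1\coloneqq V_CE_{12}(I-MA)W_F,\quad
 T_2\coloneqq V_F(I-AM)E_{21}W_C.
\end{equation}
Then $I+GB=V_F^{-1}(I+T_0\Delta_F)V_F$, and Lemma~\ref{lem:factor} yields
\begin{equation}\label{eq:werr}
 V_C\Lambda_CW_C=\mathcal{E}(\Delta_E,\Delta_F)\coloneqq T_1\Delta_F(I+T_0\Delta_F)^{-1}T_2.
\end{equation}

\subsection{A necessary and sufficient condition}
Evaluate the data in \eqref{eq:T} at $s=i\omega$ and let $\Delta_E$ range over $\C^{m\times p}$. With $a\in\C^m$ and $b\in\C^p$, define
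\begin{equation}\label{eq:phi}
 \phi(\omega)\coloneqq\max_{\|\Delta_E\|,\,\|a\|,\,\|b\|\le1}
 \Big(|a^\top T_0b|+\|T_1b\|\,\|T_2^\top a\|\Big),
 \qquad \Phi\coloneqq\sup_{\omega\in\R}\phi(\omega).
\end{equation}
The function $\phi$ is continuous, even and bounded. It is positive, because the part of $T_0$ that is linear in $\Delta_E$ does not vanish.

\begin{lem}\label{lem:matrix}
Fix $\omega\in\R$, write $\phi=\phi(\omega)$, and let $\Delta_E,\Delta_F$ denote complex matrices.
\begin{enumerate}
\item[(a)] If $\|\Delta_E\|\le1$ and $\phi\|\Delta_F\|<1$, then $\|T_0\Delta_F\|$ and $\|\mathcal{E}(\Delta_E,\Delta_F)\|$ are at most $\phi\|\Delta_F\|$.
\item[(b)] If $\phi>1$ and $E_{12}(i\omega),E_{21}(i\omega)$ are nonzero, there are strict contractions $\Delta_E,\Delta_F$ for which $I+T_0\Delta_F$ is invertible and $\|\mathcal{E}(\Delta_E,\Delta_F)\|>1$.
\end{enumerate}
\end{lem}
\begin{proof}
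(a) Put $r=\|\Delta_F\|$. By \eqref{eq:phi}, $\|T_0\|\le\phi$, so $\|T_0\Delta_F\|\le r\phi<1$. For a unit vector $w$, set
\[
 e=(I+T_0\Delta_F)^{-1}T_2w,\quad a=\bar e,\quad b=\Delta_Fe,\quad
 \theta_0=|a^\top T_0b|,\quad\theta_2=\|T_2^\top a\|.
\]
Then $\mathcal{E}w=T_1b$. From $e=T_2w-T_0b$ we get $\|e\|^2=a^\top e\le\theta_0+\theta_2$. By homogeneity of \eqref{eq:phi},
\[
 \theta_0+\|T_1b\|\theta_2\le\phi\|a\|\|b\|\le r\phi\,(\theta_0+\theta_2).
\]
If $\theta_2>0$, this gives $\|T_1b\|\le r\phi$. If $\theta_2=0$, it gives $\theta_0=0$, so that $e=0$ and $T_1b=0$.

(b) The vectors $T_1b$ and $T_2^\top a$ are polynomial in $(\Delta_E,a,b)$. Neither vanishes identically, as is seen at $\Delta_E=0$. We can therefore perturb a maximizer in \eqref{eq:phi} so that $\|\Delta_E\|,\|a\|,\|b\|<1$, while $t\coloneqq a^\top T_0b$ and $h\coloneqq\|T_1b\|\|T_2^\top a\|$ satisfy $h>0$ and $|t|+h>1$. Choose $r\in(0,1)$ with $r|t|<1<r(|t|+h)$, and $\sigma$ with $|\sigma|=1$ and $\sigma t=|t|$. For $\Delta_F=-r\sigma\,ba^\top$ we have
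\[
 \det(I+T_0\Delta_F)=1-r|t|>0,\qquad \Delta_F(I+T_0\Delta_F)=(1-r|t|)\Delta_F.
\]
Hence $\|\mathcal{E}\|=rh/(1-r|t|)>1$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, the budgets are safe if and only if $\Phi\le1$. More precisely:
\begin{enumerate}
\item[(i)] For every candidate with $\Delta_E,\Delta_F\in\RH$, $\|\Delta_E\|_\infty\le1$ and $\Phi\|\Delta_F\|_\infty<1$, the loop $\Fl(E,\hS)$ is well-posed and internally stable, and
\begin{equation}\label{eq:bound}
 \|V_C\Lambda_CW_C\|_\infty\le\Phi\,\|\Delta_F\|_\infty.
\end{equation}
\item[(ii)] If $\Phi>1$, there is a candidate with $\Delta_E,\Delta_F\in\RH$, $\|\Delta_E\|_\infty<1$, $\|\Delta_F\|_\infty<1$ and $\|V_C\Lambda_CW_C\|_\infty>1$. It can be chosen such that $\hE,\hS\in\RH$ and the loops $\Fl(\hE,\Sigma)$, $\Fl(\hE,\hS)$ and $\Fl(E,\hS)$ are all well-posed and internally stable.
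\end{enumerate}
\end{thm}
\begin{proof}
The equivalence follows from (i) and (ii).

(i) By Lemma~\ref{lem:matrix}(a), $\|T_0\Delta_F\|_\infty<1$. The small-gain theorem shows that $I+T_0\Delta_F$, and hence $I+GB$, is bistable. Lemma~\ref{lem:factor} gives well-posedness and $\hat M\in\RH$. The bound \eqref{eq:bound} follows from \eqref{eq:werr} and Lemma~\ref{lem:matrix}(a).

(ii) We start from a violating pair of matrices at one frequency. We then interpolate it approximately by stable transfer matrices whose values avoid every loss of stability.

\emph{Step 1: a segment without singular points.} By continuity and evenness of $\phi$, there is $\omega_0>0$ with $\phi(\omega_0)>1$ at which $E_{12}$ and $E_{21}$ are nonzero. Let $X_0$ be the pair given by Lemma~\ref{lem:matrix}(b) at $\omega_0$. For $s\in\mathbb{H}$ and a pair of matrices $X=(\Delta_E,\Delta_F)$, put
\begin{equation}\label{eq:f}
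 f(s,X)\coloneqq\det(I-AM)\,\det(I+GB)\,\det(I+Y\hE_{22}B).
\end{equation}
Here $A=W_E\Delta_EV_E$, $B=W_F\Delta_FV_F$, $\hE_{22}=E_{22}+A$ and $Y=I-\hE_{22}\Sigma$, with all data evaluated at $s$. The function $f$ is a polynomial in $X$ with coefficients in $\RH$, and $f(s,0)=1$. Thus $\lambda\mapsto f(i\omega_0,\lambda X_0)$ has finitely many zeros, none of them at the origin. Multiplying $X_0$ by a suitable unimodular number close to $1$ preserves the properties in Lemma~\ref{lem:matrix}(b) and achieves
\begin{equation}\label{eq:segment}
 f(i\omega_0,\lambda X_0)\ne0\quad\text{for all }\lambda\in[0,1].
\end{equation}

\emph{Step 2: interpolation.} For $n\ge2$, let
\[
 \beta_n(s)\coloneqq\frac1n\sum_{j=1}^n\frac{1}{1+n^{2j}s}.
\]
We have $\beta_n(0)=1$ and, on $\mathbb{H}$,
\begin{equation}\label{eq:beta}
 |\beta_n(s)|\le\min\Big\{1,\frac1{n^2|s|}\Big\},\qquad
 \operatorname{dist}\big(\beta_n(s),[0,1]\big)\le\frac2n.
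\end{equation}
The first estimate follows from $|1+\sigma|\ge\max\{1,|\sigma|\}$ for $\re\sigma\ge0$. For the second, at most one index $j$ satisfies $1/n<n^{2j}|s|<n$. That summand has modulus at most $1$, and each other summand is within $1/n$ of $0$ or of $1$.

Define the pair of stable real rational matrices
\[
 X_n(s)\coloneqq\beta_n(s-i\omega_0)X_0+\beta_n(s+i\omega_0)\bar X_0.
\]
At each $s\in\mathbb{H}$, one of the two scalar factors has modulus at most $1/(n^2\omega_0)$. Hence both components of $X_n$ have $\mathcal{H}_\infty$-norm less than $1$ for large $n$. Also, $X_n(i\omega_0)\to X_0$.

We claim that $f(s,X_n(s))$ has no zero in $\mathbb{H}$ for large $n$. Otherwise, along a subsequence, there are zeros $s_n$ converging to some $s_*$ in the compact set $\mathbb{H}$. If $s_*\ne\pm i\omega_0$, then $X_n(s_n)\to0$ by \eqref{eq:beta}, contradicting $f(s_*,0)=1$. If $s_*=i\omega_0$, then \eqref{eq:beta} gives a further subsequence with $X_n(s_n)\to\lambda X_0$ for some $\lambda\in[0,1]$, contradicting \eqref{eq:segment}. The case $s_*=-i\omega_0$ follows by conjugation.

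\emph{Step 3: the models.} Take $(\Delta_E,\Delta_F)=X_n$ with $n$ large. The three matrices in \eqref{eq:f} are then bistable. So is $Y=(I-AM)(I-E_{22}\Sigma)$, since $(I-E_{22}\Sigma)^{-1}=I+E_{22}M$. Let $\hE$ be $E$ with $E_{22}$ replaced by $E_{22}+A$. Then $M_a=\Sigma Y^{-1}\in\RH$, and
\[
 U\coloneqq I+\hE_{22}(M_a+B)=Y^{-1}(I+Y\hE_{22}B)
\]
is bistable. Put $\hS\coloneqq(M_a+B)U^{-1}\in\RH$. Then $I-\hE_{22}\hS=U^{-1}$ and $\hS(I-\hE_{22}\hS)^{-1}=M_a+B\in\RH$. Thus $(\hE,\hS)$ is a candidate with errors $A$ and $B$, and both loops with $\hE$ are internally stable. Since $I+GB$ is bistable, Lemma~\ref{lem:factor} shows that $\Fl(E,\hS)$ is well-posed and internally stable too. Finally, $X_n(i\omega_0)\to X_0$ and \eqref{eq:werr} give $\|V_C\Lambda_CW_C\|_\infty>1$ for large $n$.
\end{proof}

\begin{rem}\label{rem:scope}
For the non-strict bound $\|\Delta_F\|_\infty\le1$ used in \cite{Poort}, the theorem shows that $\Phi<1$ is sufficient and that $\Phi\le1$ is necessary. As in \cite{Poort}, safety concerns all errors within the budgets. The models in (ii) need not have low order, and a particular reduction method may do better than the worst case.
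\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Evaluation of the exact condition}\label{sec:eval}

The maximization \eqref{eq:phi} is nonconvex and runs over a matrix. That matrix, however, acts on only one vector from each side. This observation leads both to an exact algorithm and to an LMI.

\subsection{Elimination of the abstraction error}
Absorb the weights by setting
\begin{equation}\label{eq:norm}
\begin{gathered}
 K\coloneqq V_EMW_E,\qquad P\coloneqq V_EW_F,\qquad Q\coloneqq(V_FW_E)^\top,\\
 L\coloneqq V_CE_{12}V_E^{-1},\qquad R\coloneqq(W_E^{-1}E_{21}W_C)^\top.
\end{gathered}
\end{equation}
At a fixed frequency, for $\xi=(y,g)\in\C^p\times\C^m$ and $\eta=(x,k)\in\C^m\times\C^p$, define
\[
 q(\xi,\eta)\coloneqq\tfrac12(x^\top g+k^\top y)-k^\top Kg
\]
and
\begin{align*}
 u(\xi)&\coloneqq\|L(y-Kg)\|, & n_1(\xi)&\coloneqq\|P^{-1}y\|^2, & c_1(\xi)&\coloneqq\|g\|^2-\|y\|^2,\\
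 v(\eta)&\coloneqq\|R(x-K^\top k)\|, & n_2(\eta)&\coloneqq\|Q^{-1}x\|^2, & c_2(\eta)&\coloneqq\|k\|^2-\|x\|^2.
\end{align*}
Let $\mathbb{K}_j$ be the compact set on which $n_j\le1$ and $c_j\le0$. A pair $(\xi,\eta)\in\mathbb{K}_1\times\mathbb{K}_2$ is called \emph{compatible} if $x^\top g=k^\top y$.

The following coordinates are used twice. If $(\xi,\eta)\in\mathbb{K}_1\times\mathbb{K}_2$ and $x,y\ne0$, we can write
\begin{equation}\label{eq:coord}
 g=\|y\|\,U_1z,\qquad k=\|x\|\,U_2w,\qquad z,w\in\mathbb{B}.
\end{equation}
The first columns of $U_1\in\C^{m\times2}$ and $U_2\in\C^{p\times2}$ are $\bar x/\|x\|$ and $\bar y/\|y\|$. Each second column is zero or a unit vector orthogonal to the first. With $x,y,U_1,U_2$ fixed, all $z,w\in\mathbb{B}$ give points $\xi(z)\in\mathbb{K}_1$ and $\eta(w)\in\mathbb{K}_2$. Since $x^\top g=\|x\|\|y\|z_1$ and $k^\top y=\|x\|\|y\|w_1$, these points are compatible exactly when $z_1=w_1$.

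\begin{lem}\label{lem:vector}
The number $\phi(\omega)$ is the maximum of $|q|+uv$, and also of $\re q+uv$, over all compatible pairs.
\end{lem}
\begin{proof}
Given $(\Delta_E,a,b)$ as in \eqref{eq:phi}, put $y=Pb$, $x=Qa$, $g=\Delta_Ey$ and $k=\Delta_E^\top x$. This pair is compatible, and
\[
 a^\top T_0b=q(\xi,\eta),\qquad T_1b=L(y-Kg),\qquad T_2^\top a=R(x-K^\top k).
\]
Conversely, take a compatible pair. If $x=0$ or $y=0$, its value is zero. Otherwise we need a contraction with $\Delta_Ey=g$ and $\Delta_E^\top x=k$, which is a case of Parrott's completion problem \cite{Parrott}. In \eqref{eq:coord}, put $t=z_1=w_1$ and $\rho=(1-|t|^2)^{1/2}$, so that $|z_2|,|w_2|\le\rho$. Let
\[
 \Theta=\begin{bmatrix}1&0\\0&z_2/\rho\end{bmatrix}
 \begin{bmatrix}t&\rho\\ \rho&-\bar t\end{bmatrix}
 \begin{bmatrix}1&0\\0&w_2/\rho\end{bmatrix},
\]
or $\Theta=\diag(t,0)$ if $\rho=0$. The middle factor is unitary, so $\Theta$ is a contraction. Its first column is $z$ and its first row is $w^\top$. Hence $\Delta_E=U_1\Theta U_2^\top$ is as required. Finally, multiplying $\eta$ by a unimodular number makes $q$ nonnegative and changes neither compatibility nor $v$.
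\end{proof}

\subsection{Exact verification in polynomial time}
The number of constraints in Lemma~\ref{lem:vector} does not depend on $m$ or $p$. We show that the dependence on frequency costs only one more equation, whatever the model order. The following result then applies.

\emph{Grigoriev--Pasechnik theorem} \cite[Theorem~1.2 and Corollary~1.6]{Grigoriev}. Let $\mathcal{Q}_1,\dots,\mathcal{Q}_\ell$ be integer polynomials of degree at most two in $n$ variables, and let $\mathcal{P}$ be an integer polynomial of degree at most $d$ in $\ell$ variables. Whether $\mathcal{P}(\mathcal{Q}_1,\dots,\mathcal{Q}_\ell)$ has a real zero can be decided in $(dn)^{O(\ell)}$ arithmetic operations, on integers whose bit size is at most $(dn)^{O(\ell)}$ times that of the input.

\begin{thm}\label{thm:poly}
Let Assumption~\ref{ass} hold. Suppose that $\Sigma$, $E$ and the weights are given by state-space realizations with rational entries and Hurwitz state matrices, and let $\gamma>0$ be rational. Then one can decide whether $\Phi\le\gamma$ in time polynomial in the bit length of the input. In particular, safety is decidable in polynomial time.
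\end{thm}
\begin{proof}
Put $\zeta=(a,b,g,k)$. The vectors
\begin{equation}\label{eq:outputs}
 y=Pb,\qquad x=Qa,\qquad Kg,\qquad L(y-Kg),\qquad R(x-K^\top k)
\end{equation}
are the blocks of $\mathsf{T}(i\omega)\zeta$ for a single $\mathsf{T}\in\RH$. A rational realization $(\mathsf{A},\mathsf{B},\mathsf{C},\mathsf{D})$ of $\mathsf{T}$ is obtained in polynomial time by a fixed number of series and parallel connections, transpositions and inversions. Only the bistable matrices $I-E_{22}\Sigma$, $V_E$ and $W_E$ are inverted. If such a matrix $F$ has the realization $(A_0,B_0,C_0,D_0)$ with $A_0$ Hurwitz, the identity
\[
 \det F(s)\,\det(sI-A_0)=\det D_0\,\det(sI-A_0+B_0D_0^{-1}C_0)
\]
shows that the standard realization of $F^{-1}$ has a Hurwitz state matrix. Therefore $\mathsf{A}$ is Hurwitz.

Introduce a complex state vector $\chi$ and abbreviate $\chi'=\mathsf{A}\chi+\mathsf{B}\zeta$. For real $\omega$, the left-hand side of
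\begin{equation}\label{eq:state}
 \|\chi'\|^2-2\omega\im(\chi^H\chi')+\omega^2\|\chi\|^2=0
\end{equation}
equals $\|\chi'-i\omega\chi\|^2$. Thus \eqref{eq:state} holds exactly when $\chi=(i\omega I-\mathsf{A})^{-1}\mathsf{B}\zeta$, and then $\mathsf{C}\chi+\mathsf{D}\zeta=\mathsf{T}(i\omega)\zeta$. From now on, read the vectors \eqref{eq:outputs} as the blocks of $\mathsf{C}\chi+\mathsf{D}\zeta$. They are linear in $(\chi,\zeta)$ and do not involve $\omega$.

We have $\Phi>\gamma$ if and only if $\phi(\omega)>\gamma$ for some real $\omega$. By Lemma~\ref{lem:vector}, this happens if and only if \eqref{eq:state} and
\begin{equation}\label{eq:system}
\begin{gathered}
 \|a\|^2+t_1^2=1,\quad \|b\|^2+t_2^2=1,\quad
 \|g\|^2+t_3^2=\|y\|^2,\quad \|k\|^2+t_4^2=\|x\|^2,\\
 x^\top g=k^\top y,\qquad t_5^2=u^2v^2,\qquad t_6^2\,(\re q+t_5-\gamma)=1
\end{gathered}
\end{equation}
have a common solution with $\omega,t_1,\dots,t_6$ real. Indeed, the last two equations are solvable exactly when $\re q+uv>\gamma$.

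Split $\chi$ and $\zeta$ into real and imaginary parts, and add the squared moduli of the residuals of \eqref{eq:state} and \eqref{eq:system}. The sum has the form $\mathcal{P}(\mathcal{Q}_1,\dots,\mathcal{Q}_\ell)$, where $\ell$ and $\deg\mathcal{P}$ are absolute constants. For the $\mathcal{Q}_j$ one takes $\omega$, the $t_j$, the displayed squared norms, $\im(\chi^H\chi')$, the real and imaginary parts of $x^\top g-k^\top y$, and $\re q$, $u^2$, $v^2$. All have degree at most two. After clearing denominators, the Grigoriev--Pasechnik theorem decides solvability in polynomial time.
\end{proof}

\begin{rem}
Theorem~\ref{thm:poly} is a complexity statement. We have not optimized its exponent and do not propose the algorithm for large models. The test below is intended for that purpose.
\end{rem}

\subsection{A matrix inequality and its tightness}
At a fixed frequency, put $C_1=L\,[\,I\ \ {-K}\,]$, $C_2=R\,[\,I\ \ {-K^\top}]$ and
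\begin{align*}
 J&=\begin{bmatrix}0&\frac12I_m\\ \frac12I_p&-K\end{bmatrix},\\
 H_1&=\diag\big(\gamma(PP^H)^{-1}-\tau_1I_p,\ \tau_1I_m\big)-d_1C_1^HC_1,\\
 H_2&=\diag\big(\gamma(QQ^H)^{-1}-\tau_2I_m,\ \tau_2I_p\big)-d_2C_2^HC_2.
\end{align*}
Let $\psi(\omega)$ be the infimum of $\gamma$ over the scalars $\gamma,\tau_1,\tau_2,d_1,d_2\ge0$ subject to
\begin{equation}\label{eq:lmi}
 \begin{bmatrix}H_1&-J^H\\-J&\bar H_2\end{bmatrix}\succeq0,\qquad
 \begin{bmatrix}d_1&1\\1&d_2\end{bmatrix}\succeq0.
\end{equation}
The second condition says $d_1d_2\ge1$. Evaluated on $(\xi,\bar\eta)$, the first says
\begin{equation}\label{eq:form}
 2\re q+d_1u^2+d_2v^2\le\gamma(n_1+n_2)+\tau_1c_1+\tau_2c_2
 \quad\text{for all }\xi,\eta.
\end{equation}

\begin{defn}\label{def:recip}
The weighted problem is \emph{reciprocal} at $\omega$ if $m=p$, $K=K^\top$, $QQ^H=\kappa_1PP^H$ and $R^HR=\kappa_2L^HL$ at $s=i\omega$, for some $\kappa_1,\kappa_2>0$.
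\end{defn}

Suppose that $\Sigma=\Sigma^\top$ and $E=E^\top$, and that the weights \emph{match}, meaning that $W_j$ is a scalar multiple of $V_j^\top$ for $j=E,F,C$. Then $M=M^\top$, and \eqref{eq:norm} shows that the problem is reciprocal at every frequency. This covers scalar weights on structures with symmetric mass, damping and stiffness matrices and collocated forces and displacements, which is the type of case study considered in \cite{Poort}.

To bound $\psi$ in general, we first estimate the cost of dropping compatibility.

\begin{lem}\label{lem:two}
Every $(\xi,\eta)\in\mathbb{K}_1\times\mathbb{K}_2$ satisfies $|q(\xi,\eta)|\le2\phi(\omega)$ and $u(\xi)v(\eta)\le2\phi(\omega)$.
\end{lem}
\begin{proof}
We may assume $x,y\ne0$. Write $\xi=\xi(z^0)$ and $\eta=\eta(w^0)$ in the coordinates \eqref{eq:coord}. With $C=U_2^\top KU_1$,
\[
 q(\xi(z),\eta(w))=\|x\|\|y\|\Big(\tfrac12(z_1+w_1)-w^\top Cz\Big).
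\]
Thus $|q(\xi,\eta)|\le\|x\|\|y\|(1+\|C\|)$. The maximum of $|w^\top Cz|$ subject to $|z_j|,|w_j|\le1/\sqrt2$ is at least $\|C\|/2$. It is attained at a point where all four moduli equal $1/\sqrt2$, and there $z,w\in\mathbb{B}$. Rotate $w$ by a unimodular factor so that $w_1=z_1$. Then rotate $z$ and $w$ by a common factor so that the linear and the bilinear term have the same argument. The resulting pair is compatible, so Lemma~\ref{lem:vector} gives
\[
 \phi\ge\|x\|\|y\|\Big(\tfrac1{\sqrt2}+\tfrac12\|C\|\Big)\ge\tfrac12|q(\xi,\eta)|.
\]

For the second bound, the pair $(\xi(z),\eta(z))$ is compatible for every $z\in\mathbb{B}$, so $u(\xi(z))v(\eta(z))\le\phi$. This settles the case $z^0=w^0$. Otherwise, the complex line through $z^0$ and $w^0$ meets $\mathbb{B}$ in a disc, which we parametrize affinely as $z(\lambda)$, $|\lambda|\le1$. Choose unit vectors $h_1,h_2$ with $h_1^HC_1\xi=u(\xi)$ and $h_2^HC_2\eta=v(\eta)$, and write
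\[
 h_1^HC_1\xi(z(\lambda))=a_1+b_1\lambda,\qquad
 h_2^HC_2\eta(z(\lambda))=a_2+b_2\lambda.
\]
Then $u(\xi)\le|a_1|+|b_1|$ and $v(\eta)\le|a_2|+|b_2|$. Each inequality $\re(\bar a_jb_j\lambda)\ge0$ holds on a closed half of the unit circle, so both hold at some $\lambda$ with $|\lambda|=1$. There,
\[
 |a_j+b_j\lambda|\ge\big(|a_j|^2+|b_j|^2\big)^{1/2}\ge\big(|a_j|+|b_j|\big)/\sqrt2,\qquad j=1,2.
\]
The product of the two left-hand sides is at most $\phi$, so $u(\xi)v(\eta)\le2\phi$.
\end{proof}

We also use two forms of the S-lemma \cite{Polik,Beck}, due to Yakubovich and to Fradkov and Yakubovich. Let $F_0,\dots,F_\ell$ be quadratic forms on a finite-dimensional space. Suppose that $F_1,\dots,F_\ell$ are all negative at some point, and that $F_0\le0$ wherever $F_1,\dots,F_\ell\le0$. Then $F_0\le\sum_j\tau_jF_j$ for some $\tau_j\ge0$, provided that either $\ell=1$ and the forms are real quadratic forms, or $\ell=2$ and they are Hermitian forms on a complex space.

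\begin{thm}\label{thm:lmi}
Under Assumption~\ref{ass}, at every $\omega\in\R$,
\begin{equation}
 \phi(\omega)\le\psi(\omega)\le4\phi(\omega).
\end{equation}
If the weighted problem is reciprocal at $\omega$, then $\psi(\omega)=\phi(\omega)$.
\end{thm}
\begin{proof}
\emph{Lower bound.} If \eqref{eq:lmi} holds, then $d_1u^2+d_2v^2\ge2uv$. Hence \eqref{eq:form} gives $\re q+uv\le\gamma$ on $\mathbb{K}_1\times\mathbb{K}_2$, and $\phi\le\gamma$ by Lemma~\ref{lem:vector}.

\emph{Upper bound.} By Lemma~\ref{lem:two} and homogeneity,
\[
 2\re q\le4\phi\sqrt{n_1n_2}\le2\phi\,(n_1+n_2)\quad\text{whenever }c_1,c_2\le0.
\]
The functions $\re q$, $n_j$ and $c_j$ are Hermitian forms in $(\xi,\bar\eta)$, and $c_1,c_2<0$ when $x,y\ne0$ and $g,k=0$. The complex S-lemma gives $\sigma_1,\sigma_2\ge0$ with
\begin{equation}\label{eq:s1}
 2\re q\le2\phi\,(n_1+n_2)+\sigma_1c_1+\sigma_2c_2.
\end{equation}
Take any $\hat u>\max_{\mathbb{K}_1}u$ and $\hat v>\max_{\mathbb{K}_2}v$. The S-lemma with one constraint gives $\sigma_3,\sigma_4\ge0$ with
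\[
 u^2\le\hat u^2n_1+\sigma_3c_1,\qquad v^2\le\hat v^2n_2+\sigma_4c_2.
\]
Multiply these by $d_1=\hat v/\hat u$ and $d_2=\hat u/\hat v$, and add them to \eqref{eq:s1}. We obtain \eqref{eq:form} with $\gamma=2\phi+\hat u\hat v$. By Lemma~\ref{lem:two}, the infimum of $\hat u\hat v$ is at most $2\phi$.

\emph{Reciprocal case.} For $c>0$, neither $\phi$ nor $\psi$ changes if $(P,Q)$ is replaced by $(cP,Q/c)$, or $(L,R)$ by $(cL,R/c)$. To see this for the first replacement, substitute $(c\xi,\eta/c)$ and rescale $\tau_j$ and $d_j$. For the second, rescale $d_j$. The product $d_1d_2$ is preserved in both cases. We may thus assume $\kappa_1=\kappa_2=1$. Then $n_1=n_2$, $c_1=c_2$ and $u=v$ as functions, and $q$ is a symmetric bilinear form.

For $\xi\in\mathbb{K}_1$, the pair $(\xi,\xi)$ is now compatible, since $y^\top g=g^\top y$. By Lemma~\ref{lem:vector} and homogeneity,
\[
 \re q(\xi,\xi)+u(\xi)^2\le\phi\,n_1(\xi)\quad\text{whenever }c_1(\xi)\le0.
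\]
These are real quadratic forms in $(\re\xi,\im\xi)$. The real S-lemma gives $\tau\ge0$ such that $\re q(\xi,\xi)\le\xi^HH\xi$ for all $\xi$, where $H$ is the matrix $H_1$ with $\gamma=\phi$, $\tau_1=\tau$ and $d_1=1$. Applying this to $\xi+\eta$ and to $i(\xi-\eta)$ and adding, we find
\[
 4\re q(\xi,\eta)\le2\xi^HH\xi+2\eta^HH\eta.
\]
This is \eqref{eq:form} with $\gamma=\phi$, $\tau_1=\tau_2=\tau$ and $d_1=d_2=1$.
\end{proof}

\begin{rem}
In the reciprocal case, after the normalization $\kappa_1=\kappa_2=1$, only the two scalars $\gamma$ and $\tau$ are needed. The last step of the proof is the classical polarization argument for a symmetric form dominated by a Hermitian one. The idea that reciprocity removes conservatism from $\mu$-analysis goes back to \cite{Yamamoto}.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal specifications for abstracted reduction}\label{sec:spec}

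We now fix the requirement, given by $V_C$ and $W_C$, and choose the budgets.

\subsection{The largest reduction budget}
\begin{cor}\label{cor:budget}
Let Assumption~\ref{ass} hold, and replace $V_F$ by $\eps V_F$ with $\eps>0$. The resulting budgets are safe if and only if $\eps\le\eps^*\coloneqq1/\Phi$, where $\Phi$ is computed for $\eps=1$. The choice $\eps=1/\sup_\omega\psi(\omega)$ is safe and is at least $\eps^*/4$. It equals $\eps^*$ if the weighted problem is reciprocal at every frequency.
\end{cor}
\begin{proof}
The replacement multiplies $T_0$ and $T_2$, and hence $\Phi$, by $\eps$. Apply Theorems~\ref{thm:main} and~\ref{thm:lmi}.
\end{proof}

In particular, every abstraction budget, however large, leaves a positive reduction budget. For rational data, $\eps^*$ can be located to any precision by bisection with Theorem~\ref{thm:poly}. The multipliers in \eqref{eq:lmi} may vary arbitrarily with $\omega$ without affecting the stability guarantee, as long as all frequencies are covered.

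For $m=p=1$, no optimization is needed. Put $\eps_E=|V_EW_E|$, $\eps_F=|V_FW_F|$ and $\kappa=\|V_CE_{12}\|\|E_{21}W_C\|$ at $s=i\omega$. Both terms in \eqref{eq:phi} are largest when $|A|=\eps_E$ and $AM\le0$, so
\begin{equation}\label{eq:siso}
 \phi=\eps_F\,(1+\eps_E|M|)\,\big(\eps_E+\kappa(1+\eps_E|M|)\big).
\end{equation}

\subsection{Distribution of the budgets over the channels}
Fix bistable base weights, marked by a superscript $0$. For real diagonal matrices $Z=(Z_1,\dots,Z_4)$, let $\phi_Z$ and $\Phi_Z$ be the quantities \eqref{eq:phi} for
\begin{equation}\label{eq:Z}
 V_E=e^{Z_1}V_E^0,\qquad W_E=W_E^0e^{Z_2},\qquad V_F=e^{Z_3}V_F^0,\qquad W_F=W_F^0e^{Z_4}.
\end{equation}
Exponential scalings are known to make the scaling bound on $\mu$ convex \cite{Sezginer}. Here they make the exact condition convex.

\begin{thm}\label{thm:convex}
Under Assumption~\ref{ass}, $\log\phi_Z(\omega)$ and $\log\Phi_Z$ are convex in $Z$. Consequently, for $\beta>0$, the problem
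\begin{equation}\label{eq:opt}
\begin{aligned}
 \text{minimize}\quad&2\tr e^{-2Z_1}+2\tr e^{-2Z_2}+\beta\tr e^{-2Z_3}+\beta\tr e^{-2Z_4}\\
 \text{subject to}\quad&\log\Phi_Z\le0
\end{aligned}
\end{equation}
is convex, and its feasible points are precisely the safe budgets of the form \eqref{eq:Z}. The problem with the single-frequency constraint $\log\phi_Z(\omega)\le0$ is convex as well.
\end{thm}
\begin{proof}
Fix $\omega$. For contractions $\Delta_E,\Delta_C$ and vectors $a,b$ of norm at most one, put
\[
 h(Z)\coloneqq a^\top(T_0+T_2\Delta_CT_1)b.
\]
For real $Z$, the maximum of $|h(Z)|$ over these four variables is $\phi_Z(\omega)$. With the variables fixed, $h$ extends to an entire function of complex diagonal $Z$. The imaginary parts of $Z$ contribute unitary factors that can be absorbed into $\Delta_E$, $a$ and $b$. Hence $|h(Z)|\le\phi_{\re Z}(\omega)$.

For real $Z',Z''$, the function $\lambda\mapsto h((1-\lambda)Z'+\lambda Z'')$ is therefore bounded on the strip $0\le\re\lambda\le1$. Hadamard's three-lines theorem gives, for $\theta\in[0,1]$,
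\[
 |h((1-\theta)Z'+\theta Z'')|\le\phi_{Z'}(\omega)^{1-\theta}\phi_{Z''}(\omega)^{\theta}.
\]
Maximizing the left-hand side proves convexity of $\log\phi_Z(\omega)$. Convexity is preserved by the supremum over $\omega$. The cost in \eqref{eq:opt} is a positive sum of exponentials, and Theorem~\ref{thm:main} identifies the feasible set.
\end{proof}

With identity base weights, the cost in \eqref{eq:opt} is that of \cite[Theorem~4]{Poort}, up to an additive constant.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison with the scaling condition}\label{sec:ex}

\subsection{The condition of Poort et al.}
The test in \cite[Theorem~2]{Poort} is
\begin{equation}\label{eq:old}
 (VNW)D_r(VNW)^H\preceq D_\ell\quad\text{on }i\R,\qquad
 N=\begin{bmatrix}M&I&M&ME_{21}\\ I&0&0&E_{21}\\ M&0&M&ME_{21}\\ E_{12}M&E_{12}&E_{12}M&0\end{bmatrix}.
\end{equation}
Here $V=\diag(V_E,V_F,V_E,V_C)$, and $W$ is formed likewise. The scalings $D_\ell,D_r$ act as $S\otimes I$ on blocks one and three, as $d_FI$ on block two, and as $I$ on block four, where $0\prec S\in\C^{2\times2}$ and $d_F>0$. They are constant in that theorem, and may depend on frequency in \cite[Corollary~1]{Poort}. The inequality says that the scaled matrix is a contraction. Since the scalings commute with the normalized errors, it implies that the upper LFT satisfies
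\begin{equation}\label{eq:oldcons}
 \|V_C\,\Fu(N,\diag(A,B,A))\,W_C\|\le1
 \quad\text{for all strict contractions }\Delta_E,\Delta_F.
\end{equation}

One sign needs attention. In \cite[Theorem~1]{Poort}, this LFT is identified with $\Lambda_C$. For $B=0$, however, it equals
\begin{equation}\label{eq:spurious}
 2E_{12}MA(I-2MA)^{-1}ME_{21},
\end{equation}
whereas $\Lambda_C=0$. The first block should be $-A$. Indeed, denote the inputs of $N$ by $(f_1,f_2,f_3,w)$ and its outputs by $(o_1,\dots,o_4)$. Then $o_1-o_3=f_2$. Setting $f_1=-Ao_1$ and $f_3=Ao_3$ gives $f_1+f_3=-Af_2$, and hence
\[
 o_2=-Gf_2+(I-AM)E_{21}w,\qquad o_4=E_{12}(I-MA)f_2.
\]
With $f_2=Bo_2$, this agrees with Lemma~\ref{lem:factor}.

We call \eqref{eq:old} with the first block column of $N$ negated the \emph{corrected test}. By \eqref{eq:oldcons}, Lemma~\ref{lem:matrix}(b) and continuity of $\phi$, budgets that pass the corrected test at all frequencies satisfy $\Phi\le1$. The converse fails, as Examples~\ref{ex:const} and~\ref{ex:two} show.

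\subsection{Three sources of conservatism}
In the first two examples, $\Sigma=1/(s+1)$ and $E_{11}=E_{22}=0$. The weights are the positive constants $V_E=\eps_E$, $V_F=\eps_F$, $V_C=1/\eps_C$ and $W_E=W_F=W_C=1$.

\begin{exmp}[The sign]\label{ex:sign}
Let $E_{12}=E_{21}=1$ and $\eps_C\le1$. By \eqref{eq:oldcons} and \eqref{eq:spurious} at $\omega=0$, the printed test requires $|2A/(1-2A)|\le\eps_C$ for $|A|<\eps_E$. It thus forces $\eps_E<\eps_C/2$. In contrast, for $\eps_E=0.03$ and $\eps_F=0.9\,\eps_C$, formula \eqref{eq:siso} gives $\Phi\le0.9\cdot1.03\cdot1.06<1$. This abstraction budget is larger by a factor exceeding $0.06/\eps_C$. The reduction budget is still $90\%$ of what an exact environment would allow.
\end{exmp}

\begin{exmp}[Constant scalings]\label{ex:const}
Let $E_{12}=1/(s+1)$, $E_{21}=s/(s+\nu)$, $\eps_C=1$ and $\eps_E=1/\nu$, with $\nu\ge1$. For either sign, the second and fourth diagonal entries of \eqref{eq:old} give $\eps_F^2|E_{21}|^2\le d_F$ and $d_F|E_{12}|^2\le1$ at all frequencies. A constant $d_F$ therefore forces $\eps_F\le1$. Since $|E_{12}E_{21}|\le1/\nu$, formula \eqref{eq:siso} gives $\Phi\le6\eps_F/\nu$. Hence $\eps_F=\nu/6$ is safe, and the loss is unbounded as $\nu\to\infty$.
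\end{exmp}

\begin{exmp}[Arbitrary scalings]\label{ex:two}
Let $m=1$, $p=2$ and $\nu,\delta>0$. Take the static data
\[
 \Sigma=\begin{bmatrix}0\\ \nu\end{bmatrix},\qquad E_{11}=0,\qquad E_{22}=0,\qquad
 E_{12}=\begin{bmatrix}\delta&0\end{bmatrix},\qquad E_{21}=1,
\]
with $W_F=\diag(1,\delta)$ and all other weights equal to the identity. Writing $\Delta_E=[\Delta_1\ \ \Delta_2]$, we have
\[
 \lim_{\delta\to0}\Phi=\max_{|\Delta_1|^2+|\Delta_2|^2\le1}|(1-\nu\Delta_2)\Delta_1|\le1+\nu/2.
\]
Let $\Phi^{(2)}$ be the index of the doubled problem, in which each data matrix $X$ is replaced by $X\otimes I_2$. Let $e_1,e_2$ be the standard basis of $\C^2$. In the doubled problem, $\Delta_1=e_1e_1^\top$ and $\Delta_2=e_2e_1^\top$ form a contraction, and $\|(I-\nu\Delta_2)\Delta_1\|>\nu$. Hence $\lim_{\delta\to0}\Phi^{(2)}>\nu$.

A solution of the corrected test, or of \eqref{eq:lmi}, also solves the same test for the doubled problem. Thus, even with frequency-dependent scalings, neither test certifies a factor $\eps>1/\Phi^{(2)}$ in Corollary~\ref{cor:budget}. The exact budget $1/\Phi$ is larger by the factor $\Phi^{(2)}/\Phi$, which exceeds any number below $2$ when $\nu$ is large and $\delta$ is small. Theorem~\ref{thm:poly} therefore certifies budgets that no choice of these scalings can certify. The example also shows that the constant $4$ in Theorem~\ref{thm:lmi} cannot be replaced by a number below $2$.
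\end{exmp}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:con}

For stable linear interconnections with nonzero external coupling and bistable weights, the error budgets of abstracted model reduction are safe exactly when $\Phi\le1$. This condition is decidable in polynomial time for rational data, and it is convex in the logarithms of diagonal weights. For reciprocal systems with matching weights, it is equivalent to an LMI at each frequency. For other systems, that LMI has a worst-case loss between two and four, whose exact value we have not determined.

The results concern one reduced subsystem and the worst case over weighted norm balls, and they have not been tested on an industrial model. Budgets beyond those found here can only be justified by further information on the errors, such as the way in which a particular reduction method couples them.

\end{document}
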